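# The Approximation Threshold of Ordered Network-Response Inference with Nonnegative Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a network response means choosing which nodes perform an action and in which order. Su, Gionis & Rousu (2014) showed that this inference problem is **NP**-hard. They gave a 0.796-approximation by semidefinite programming (SDP) for the version that ignores the order.

We treat the problem with the order, for nonnegative edge scores. We give a randomized SDP algorithm whose ratio is optimal up to an arbitrary $\epsilon>0$. In activation mode the optimal ratio is exactly $1/2$. In negative-feed mode it lies between $0.494$ and $0.49999$, which separates the two modes. Explicit roundings with one Gaussian vector achieve $1/2-\epsilon$ and $0.494$. Optimality and the separation rely on the Unique Games Conjecture, proved in a recent preprint (OpenAI, 2026). The algorithmic guarantees do not.

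## 1. Introduction

When a story or a product spreads through a network, one wants to know both who adopts it and who passes it to whom. The SPIN model of Su et al. (2014) predicts a directed acyclic subgraph for this purpose. It learns action-dependent edge scores and searches for the subgraph of highest score. The authors offer two search methods. One is an SDP algorithm with ratio 0.796, after Goemans & Williamson (1995), which disregards the order of activation. The other is a greedy algorithm, which respects the order but has no guarantee.

Without the order, the problem is MAX 2-AND, which is by now well understood. Triangle inequalities and threshold rounding (Feige & Goemans, 1995; Lewin et al., 2002) led to the ratio 0.87414 of Brakensiek et al. (2023). Under the Unique Games Conjecture (UGC) of Khot (2002), one cannot exceed 0.87435 (Austrin, 2010), and a generic SDP algorithm is optimal (Raghavendra, 2008; Raghavendra & Steurer, 2009). At the other extreme, if all nodes are active and only the order matters, the problem is maximum acyclic subgraph. There the ratio $1/2$ of a random order is optimal under the UGC (Guruswami et al., 2011).

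Some problems between cuts and orders have also been studied. Kenkre et al. (2015) obtain ratio $1/2$ for ordering a digraph into $k$ levels. Nakajima & Živný (2025) find an acyclic subgraph as large as the best directed cut. Neither result covers the separate rewards that SPIN gives to active, boundary and inactive edges, and we know of no published guarantee for its ordered problem. The best we can derive directly from earlier work is $0.87414/1.87414\approx0.466$. This comes from mixing the rounding of Brakensiek et al. with the all-active solution, and then ordering at random.

Our starting observation is that a random order halves only the scores of edges with two active ends. To reach ratio $1/2$, it suffices to lose nothing on those edges and at most one half on the others. We construct such a rounding for activation mode. For negative-feed mode we come within 1.2% of it, and we show that some loss is necessary. A general reduction then shows that, in the worst case, nothing is gained by choosing the order more cleverly. This yields matching algorithms and hardness in both modes.

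## 2. Preliminaries

Let $G=(V,E)$ be a directed network without loops. Its root $r$ has an edge to every other node and no incoming edge. Each edge $e$ has scores $s_{\mathtt{pp}}(e),s_{\mathtt{pn}}(e),s_{\mathtt{nn}}(e)$. A *response* consists of a labelling $y\in\{\mathtt p,\mathtt n\}^V$ with $y_r=\mathtt p$, and a linear order of the active ($\mathtt p$) nodes that starts at $r$. Since $r$ is active, we set $s_{\mathtt{nn}}=0$ on root edges. We write $W$ for the sum of all scores.

Throughout, **scores are nonnegative**. The 0.796 guarantee needs this as well. Indeed, unit $\mathtt{pp}$ scores on root edges, with large negative $\mathtt{pp}$ scores on both orientations of the other edges, encode maximum independent set.

Let $\Phi$ be the standard normal distribution function, and put
$$H_t(\varphi)=\frac1\pi\int_0^\varphi \exp\Big(-\frac{t^2}{2\cos^2\psi}\Big)\,d\psi,\qquad 0\le\varphi\le\pi/2 .$$
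This function is increasing and concave in $\varphi$. For jointly Gaussian standard normals $X,Y$ we use the classical identities
$$\begin{aligned}
\Pr[X\ge t,\ Y<t]&=H_t(\theta/2) &&\text{at correlation }\cos\theta,\\
2\Pr[X\le t,\ Y\le 0]&=\Phi(t)+H_t(\varphi) &&\text{at correlation }\sin\varphi .
\end{aligned}\tag{1}$$
Both hold because the derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density.

## 3. Inference of ordered responses

### 3.1. The inference problem

Fix $\kappa\in[0,1]$. An edge $(u,v)$ earns $s_{\mathtt{pn}}$ or $s_{\mathtt{nn}}$ if its ends carry those labels. If both ends are active, it earns $s_{\mathtt{pp}}$ when $u$ precedes $v$, and $\kappa s_{\mathtt{pp}}$ otherwise. In the remaining case it earns nothing. Let $Z^*$ be the largest total score of a response.

The case $\kappa=0$ is the *ordered problem*, in which an edge running against the activation order earns nothing. The case $\kappa=1$ is the order-free problem (QP) of Su et al. (2014). We keep their two modes.

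**Activation mode.** All scores $s_{\mathtt{nn}}$ are zero.

**Negative-feed mode.** All three kinds of scores are allowed.

Section 3.2 defines a constant $\alpha$ that depends only on $\kappa$ and the mode. The next two theorems identify it as the approximation threshold. The first is proved in the supplementary material.

**Theorem 1** *Assume the UGC. For every $\kappa$, either mode and every $\epsilon>0$, it is **NP**-hard to approximate $Z^*$ within $\alpha+\epsilon$ on instances with nonnegative scores. For $\kappa=0$, we have $\alpha\le1/2$ in activation mode and $\alpha<0.49999$ in negative-feed mode.*

The hypothesis is supplied by Theorem 1.1 of OpenAI (2026).

**Theorem 2** *For every $\kappa$, either mode and every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds a response of expected score at least $(\alpha-\epsilon)Z^*$ on instances with nonnegative scores. For $\kappa=0$, we have $\alpha\ge1/2$ in activation mode and $\alpha>0.494$ in negative-feed mode. In these two cases the ratios $1/2-\epsilon$ and $0.494$ are achieved by rounding one SDP with one Gaussian vector.*

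Let $Q(y)$ be the score of a labelling when $\kappa=1$. Let $\bar Q(y)$ be its expected score, for the given $\kappa$, when the active nodes other than $r$ are ordered at random. Thus $\bar Q$ is $Q$ with $s_{\mathtt{pp}}$ replaced by
$$\bar s_{\mathtt{pp}}(e)=\begin{cases}s_{\mathtt{pp}}(e)&\text{on root edges,}\\ \frac{1+\kappa}2\,s_{\mathtt{pp}}(e)&\text{on other edges.}\end{cases}$$
We have $\max\bar Q\le Z^*\le\max Q$. All our algorithms choose a labelling and then order it at random.

### 3.2. The SDP relaxation

Assign a unit vector $\mathbf v_u$ to each node, and put $x_{\mathtt p}=1$, $x_{\mathtt n}=-1$. For $e=(u,v)$ let
$$\mu_e(\ell\ell')=\tfrac14(\mathbf v_r+x_\ell\mathbf v_u)\cdot(\mathbf v_r+x_{\ell'}\mathbf v_v).$$
We use the standard relaxation with triangle inequalities (SDP):
$$\max\ \sum_{e\in E}\ \sum_{\ell\in\{\mathtt{pp},\mathtt{pn},\mathtt{nn}\}}s_\ell(e)\mu_e(\ell)\qquad\text{s.t. all four values of each }\mu_e\text{ are nonnegative.}\tag{2}$$
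Its optimum is at least $\max Q\ge Z^*$. Orthonormal vectors show that it is also at least $W/4$, so it can be solved to any fixed relative accuracy. We absorb numerical errors into $\epsilon$.

Each $\mu_e$ is a probability distribution, under which $u$ is inactive with probability $q_u=(1-\mathbf v_r\cdot\mathbf v_u)/2$. With $\sigma(q)=\sqrt{q(1-q)}$, write
$$\tfrac12(\mathbf v_r-\mathbf v_u)=q_u\mathbf v_r+\sigma(q_u)\mathbf w_u ,$$
where $\mathbf w_u\perp\mathbf v_r$ is a unit vector. If $\sigma(q_u)=0$, take $\mathbf w_u$ orthogonal to all other vectors.

The *literal* "$y_u=\mathtt n$" has *mass* $q_u$ and *direction* $\mathbf w_u$. Its complement has mass $1-q_u$ and direction $-\mathbf w_u$. A *cell* is a conjunction of two literals, one on each end of an edge. Suppose their masses are $a,b$ and their directions have inner product $-\cos\theta$, where $\theta\in[0,\pi]$. Then $\mu_e$ gives the cell the mass
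$$m=ab-\sigma(a)\sigma(b)\cos\theta,\qquad 0\le m\le\min(a,b).\tag{3}$$
We call $\theta$ the *angle* of the cell.

**Lemma 3** *If $a+b\le1$ and $q=1-b$, then*

1. *$m\le(1-\cos\theta)/4$;*
2. *$m\le ab(1-\cos\theta)$ when $\theta\le\pi/2$;*
3. *$a-2m\le q(\cos^2\theta+q\sin^2\theta)$.*

*Proof.* The first two claims follow from (3) and $ab\le\sigma(a)\sigma(b)\le1/4$. For the third, (3) gives
$$q-a+2m=(q-a)^2+\big(\sigma(a)-\sigma(q)\cos\theta\big)^2+q(1-q)\sin^2\theta .$$
Drop the first two squares on the right. ∎

**The constant $\alpha$.** A *template* consists of the following data.

- A finite set $U\ni r$ of types, with numbers $q_u\in[0,1]$ and $q_r=0$.
- A finite list of pairs $e=(u,v)$ with $v\ne r$, where $u=v$ is allowed.
- For each pair, scores permitted by the mode, and a distribution $\mu_e$ on $\{\mathtt p,\mathtt n\}^2$ whose coordinates equal $\mathtt n$ with probabilities $q_u$ and $q_v$.

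Let $\rho_e$ be the correlation of the two coordinates under $\mu_e$, or $0$ if one of them is constant. The *claimed value* $c$ of the template is the objective in (2). Its *Gaussian value* is
$$\gamma=\sup_F\sum_{e=(u,v)}\mathbb E\Big[\bar s_{\mathtt{pp}}(e)(1-F_u(X))(1-F_v(Y))+s_{\mathtt{pn}}(e)(1-F_u(X))F_v(Y)+s_{\mathtt{nn}}(e)F_u(X)F_v(Y)\Big].\tag{4}$$
The supremum is over all dimensions $R$ and all measurable $F_u:\mathbb R^R\to[0,1]$ with $F_r=0$. In the term for $e$, the vectors $X,Y$ are $\rho_e$-correlated standard Gaussians. We define
$$\alpha=\inf\{\gamma/c:\ \text{templates with }c>0\}.$$
Note that $c$ uses $s_{\mathtt{pp}}$, whereas $\gamma$ uses $\bar s_{\mathtt{pp}}$.

The two roundings below are random threshold rules in the sense of Lewin et al. (2002). Letting a node take part with a probability that depends on its mass is an idea from orthogonal separators (Chlamtac et al., 2006).

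### 3.3. Rounding in activation mode

Let $\xi=\Phi^{-1}(3/5)$, so that $0.253<\xi<0.254$. Draw a standard Gaussian vector $\mathbf g$, and choose the inactive nodes by one of three rules.

1. With probability $5/8$, draw $T$ uniformly from $(0,0.3]$. Node $u$ is inactive iff $q_u\ge T$ and $\mathbf g\cdot\mathbf w_u\ge\xi$.
2. With probability $7/20$, draw $T$ uniformly from $(0.3,1]$. Node $u$ is inactive iff $q_u\ge T$.
3. With probability $1/40$, no node is inactive.

**Lemma 4** *The ends of each edge $e$ are labelled $\mathtt{pp}$ with probability at least $\mu_e(\mathtt{pp})$, and $\mathtt{pn}$ with probability at least $\mu_e(\mathtt{pn})/2$.*

*Proof.* A node with $q_u=q$ is inactive with probability
$$t(q)=\tfrac56\min(q,0.3)+\tfrac12\max(q-0.3,0).$$
Hence $t$ has slope at least $1/2$, and
$$S(q):=q-t(q)=\max(q/6,\ q/2-0.1).$$

Name the ends $u,v$ so that $a:=q_u\le q:=q_v$, regardless of the direction of the edge. Let $m$ and $\theta$ be the mass and angle of the cell "$u$ inactive, $v$ active". Only rule 1 can produce this cell. By (1), its probability is
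$$P=\bar aK(\theta),\qquad \bar a=\min(a,0.3),\quad K=\tfrac{25}{12}D,\quad D(\theta)=H_\xi(\theta/2).$$
Here $D(\pi/2)=6/25$, $D(\pi)=2/5$, and
$$D'(\theta)=\frac1{2\pi}\exp\Big(-\frac{\xi^2}{1+\cos\theta}\Big).$$
So $K$ is increasing and concave, with
$$K(0)=0,\qquad K(\pi/2)=\tfrac12,\qquad K(\pi)=\tfrac56,\qquad K'\le\frac{25}{24\pi}e^{-\xi^2/2}\le\frac{1.01}\pi .$$

It suffices to prove
$$m/2\le P\le m+S(q).\tag{5}$$
Indeed, the cell "$u$ active, $v$ inactive" has mass $q-a+m$ and probability $t(q)-t(a)+P$. The cell $\mathtt{pp}$ has mass $1-q-m$ and probability $1-t(q)-P$.

*Lower bound in (5).* If $\theta\le\pi/2$, then $K\ge\theta/\pi\ge(1-\cos\theta)/2$, while Lemma 3 gives $m\le\bar a(1-\cos\theta)$. If $\theta\ge\pi/2$ and $a\le0.3$, then $P\ge a/2\ge m/2$.

In the remaining case $P=5D/8$. By Lemma 3(1), it is enough that $D\ge(1-\cos\theta)/5$ on $[\pi/2,\pi]$. Equality holds at $\pi$, so it is enough that $D'\le(\sin\theta)/5$ on this interval.

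If $\sin\theta\ge4/5$, this follows from $1/(2\pi)<4/25$. Otherwise $\cos\theta<-3/5$, and
$$\frac1{1+\cos\theta}=\frac2{\sin^2\theta}-\frac1{1-\cos\theta}\ge\frac2{\sin^2\theta}-\frac58 .$$
The function $z^{-1}e^{-2\xi^2/z^2}$ on $z>0$ is largest at $z=2\xi$. Therefore
$$\frac{2\pi D'(\theta)}{\sin\theta}\le\frac{e^{5\xi^2/8-1/2}}{2\xi}<1.25<\frac{2\pi}5 .$$

*Upper bound in (5) for $\theta\ge\pi/2$.* If $q\ge0.7$, then $P\le1/4\le S(q)$. Otherwise $a$ and $q$ lie in $[\bar a,1-\bar a]$, so $\sigma(a)\sigma(q)\ge0.7\bar a$. Put $\rho=-\cos\theta$. Then (3) gives $m\ge\bar a(1-q+0.7\rho)$. Also
$$K\le\tfrac12+\tfrac{1.01}\pi\arcsin\rho\le\tfrac12+0.505\rho .$$
Thus $P-m\le\bar a(q-1/2)\le S(q)$.

*Upper bound in (5) for $\theta\le\pi/2$.* Now $K\le1/2$. If $q\ge1/2$, then $P\le0.15\le S(q)$. For $q\le1/2$, Lemma 3(3) gives
$$P-m\le K(a-2m)\le B(q):=Kq(\cos^2\theta+q\sin^2\theta).$$
We check below that
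$$\theta(\cos^2\theta+0.3\sin^2\theta)\le0.516\qquad(0\le\theta\le\pi/2).\tag{6}$$
It follows that
$$B(0.3)\le\frac{0.3\cdot1.01\cdot0.516}{\pi}<0.05=S(0.3),\qquad B(0.5)\le\Big(\frac53\Big)^2B(0.3)<0.15=S(0.5).$$
Also $B(0)=S(0)$. Since $B$ is convex and $S$ is linear between these three points, $B\le S$ on $[0,1/2]$.

To check (6), put $\theta=\pi/4+z/2$ with $|z|\le\pi/2$. The left side becomes $(\pi/4+z/2)(0.65-0.35\sin z)$. For $z\le0$, the bound $\sin z\ge z$ makes it at most $0.5106$. For $z\ge0$, the bound $\sin z\ge z-z^3/6$ makes it at most $0.5106+zp(z)$, where
$$p(z)=0.0502-0.175z+\tfrac{0.35}6z^2(\pi/4+z/2).$$
On $[0,1/2]$ we have $p(z)\le0.0502-0.144z$, so $zp(z)<0.0044$. On $[1/2,\pi/2]$ the polynomial $p$ is convex, with $p(1/2)<0$ and $p(\pi/2)<0.002$, so $zp(z)<0.0032$. ∎

### 3.4. Rounding in negative-feed mode

Draw $\mathbf g$ as before. Let $T$ be the smaller of two independent uniform numbers in $[0,1]$, so that $\Pr[T\le s]=2s-s^2$.

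1. If $T>1/2$, activate every node and stop.
2. Call $u$ *undecided* if $T\le q_u\le1-T$. An undecided node is inactive iff $\mathbf g\cdot\mathbf w_u>0$.
3. Every other node takes its literal of larger mass.

**Lemma 5** *Every cell has probability at least half its mass. Moreover, the ends of each edge $e$ are labelled $\mathtt{pp}$ with probability at least $\mu_e(\mathtt{pp})-0.012$.*

*Proof.* For an event $A$, write $\Pr'[A]=\Pr[A\text{ and }T\le1/2]$. For a literal of mass $a$ this equals
$$t(a)=\begin{cases}a-a^2/2,&a\le1/2,\\ 1/4+a^2/2,&a\ge1/2.\end{cases}$$
In both cases $t(a)\ge a-a^2/2$.

*A basic estimate.* Consider a cell of mass $m$ and angle $\theta$ whose literals have masses $s$ and $a$, where $s\le a\le1-s$. On the event $T\le1/2$, the first literal can hold only if its node is undecided. The other node is then undecided too. So the cell has $\Pr'$-probability
$$P=s(1-s/2)\,\theta/\pi .$$
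We claim that
$$m/2\le P\le\big(m+s(1-s)\big)/2.\tag{7}$$
We may assume $s>0$. For $\theta\le\pi/2$, Lemma 3(2) gives $P\ge sa(1-\cos\theta)/2\ge m/2$.

For $\theta\ge\pi/2$, put $\rho=-\cos\theta$. Then $\theta/\pi=\frac12+\frac1\pi\arcsin\rho\ge\frac12(1+\rho/2)$, so
$$2P\ge s(1-s/2)(1+\rho/2)\ge\frac{s+s(1-s)(1+\rho)}2\ge\min\{s,\ s(1-s)(1+\rho)\}.$$
If the minimum is $s$, use $m\le s$. Otherwise $\rho<s/(1-s)\le2s$. The concave function $a\mapsto sa+\rho\sigma(s)\sigma(a)$ then has derivative $s-\rho(1-2s)/2\ge0$ at $a=1-s$. It is therefore increasing up to that point, and $m\le s(1-s)(1+\rho)$.

This proves the lower bound in (7). For the upper bound, complement the second literal. The new cell has mass $s-m$ and $\Pr'$-probability $s-s^2/2-P$, and the lower bound applies to it.

*Arbitrary cells.* Let the literals have masses $a\le b$. If $a+b\le1$, apply (7) directly. Otherwise put $s=1-b$, so that $s\le a\le1-s$. Let $m$ and $P$ refer to the cell with the second literal complemented. The original cell has mass $a-m$, and its $\Pr'$-probability is
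$$t(a)-P\ge\frac{a+a(1-a)-m-s(1-s)}2\ge\frac{a-m}2 .$$

*The cell $\mathtt{pp}$.* Step 1 adds $1/4$ to its probability. If its mass is at most $1/2$, its probability is therefore at least its mass.

Otherwise its literals have masses $1-q$ and $1-s$, with $s\le q<1/2$. Let $m,\theta,P$ refer to the cell whose literals have masses $s$ and $1-q$. The cell $\mathtt{pp}$ has mass $1-q-m$. Its probability is $1/4+t(1-q)-P=1-q+q^2/2-P$. So the deficit is
$$\Delta=P-m-q^2/2 .$$

If $\rho=-\cos\theta\ge0$, then $P\le s(1+\rho)/2\le m$ by (3), and $\Delta\le0$. Otherwise put $x=\theta/\pi\le1/2$ and $C=\cos^2\theta$. We have $P-m\le x(s-2m)$, so Lemma 3(3) gives
$$\Delta\le xCq-\big(\tfrac12-x+xC\big)q^2 .$$

For $\theta\le\pi/4$, the bracket is at least $3/8$, so $\Delta\le\frac23(xC)^2$. Here $C\le(1+\pi/2-2\theta)/2$. Hence $xC\le(1+\pi/2)^2/(16\pi)<0.132$, and $\Delta<0.012$.

For $\pi/4\le\theta\le\pi/2$, convexity of $\cos^2$ gives $C\le1-2x$. Hence
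$$\Delta\le C\big(xq-(\tfrac12+x)q^2\big)\le\frac{x^2(1-2x)}{2(1+2x)} .$$
The last expression is largest at $2x=(\sqrt5-1)/2$, where it is below $0.0113$. ∎

### 3.5. Attaining the threshold

An instance together with a feasible solution of (2) is a template whose types are the nodes.

**Lemma 6** *For such a template, $\max\bar Q\ge\gamma\ge\alpha c$.*

*Proof.* Given functions $F_u$ on $\mathbb R^R$, draw independent Gaussian vectors $\mathbf g_1,\dots,\mathbf g_R$. Make each node $u$ inactive, independently, with probability $F_u(\mathbf g_1\cdot\mathbf w_u,\dots,\mathbf g_R\cdot\mathbf w_u)$. There are no loops and $\rho_e=\mathbf w_u\cdot\mathbf w_v$, so $\mathbb E\,\bar Q$ is the sum in (4). ∎

*Proof of Theorem 2.* First let $\kappa=0$, and take a feasible solution of value $c$. In activation mode, Lemma 4 gives $\mathbb E\,\bar Q\ge c/2$.

In negative-feed mode, use the rounding of Lemma 5 with probability $1/1.012$, and otherwise activate all nodes. Each cell $\mathtt{pp}$ then has probability at least $\mu_e(\mathtt{pp})/1.012$. Every other cell has probability at least its mass divided by $2.024$. So $\mathbb E\,\bar Q\ge c/2.024$, and $1/2.024>0.494$.

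Both lemmas use only (3) for a single pair, so they apply to the pairs of any template. Once the non-Gaussian choices are fixed, each rounding is a choice of functions $F_u$ with $R=1$. This gives the stated lower bounds on $\alpha$.

For the ratio $\alpha-\epsilon$ we use the variable folding of Raghavendra & Steurer (2009). Fix a small $\delta>0$, and let $c$ be the value of the computed solution. Project its vectors randomly to a dimension depending only on $\delta$, normalize them, and round them to a fixed finite net of the sphere. By the Johnson–Lindenstrauss lemma, we can ensure that any given inner product moves by more than $\delta$ with probability at most $\delta$.

Give each non-root node one of $\lceil1/\delta\rceil$ colours at random. Merge non-root nodes that have the same net point and colour. Discard an edge if its ends were merged, or if one of its three inner products moved by more than $\delta$. Each edge survives with probability at least $1-4\delta$. On a surviving edge, each cell mass moves by at most $3\delta/4$.

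Replace the Gram matrix $Y$ of the merged instance by $(1-3\delta)Y+3\delta I$. Cells that require an inactive root keep mass zero. Every other surviving cell, of original mass $m$, now has mass at least
$$(1-3\delta)(m-3\delta/4)+3\delta/4\ge(1-3\delta)m .$$
So the merged instance has a feasible solution of expected value at least $(1-7\delta)c$.

The number of merged nodes is bounded in terms of $\delta$, so we can maximize $\bar Q$ on them by exhaustive search. Copy the best labelling back to $V$. Discarded edges contribute nonnegatively, so Lemma 6 gives $\mathbb E\,\bar Q\ge\alpha(1-7\delta)c$. ∎

## 4. Discussion

We have shown that the order of activation can be included in SDP inference with an optimal guarantee. Table 1 collects the bounds.

| Mode | Derived from earlier work | Explicit rounding | Threshold $\alpha$ |
|---|---|---|---|
| Activation | 0.466 | $1/2-\epsilon$ | $1/2$ |
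| Negative-feed | 0.466 | 0.494 | between 0.494 and 0.49999 |

*Table 1.* Ratios for the ordered problem with nonnegative scores. The ratio $\alpha-\epsilon$ is achievable, and $\alpha+\epsilon$ is **NP**-hard given the UGC.

The folding algorithm is mainly of theoretical interest, while the two explicit roundings cost about as much as hyperplane rounding. We have not evaluated them on data, and the exact value of the negative-feed threshold remains open. For $\kappa=1$ our theorems specialize to Raghavendra's result for MAX 2-AND, and we claim no improvement of the numerical bound 0.87414 in that case.

## References

Austrin, P. Towards sharp inapproximability for any 2-CSP. *SIAM J. Comput.*, 39(6), 2010.

Borell, C. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

Brakensiek, J., Guruswami, V., and Sandeep, S. SDPs and robust satisfiability of promise CSP. arXiv:2211.08373, 2022.

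Brakensiek, J., Huang, N., Potechin, A., and Zwick, U. Separating MAX 2-AND, MAX DI-CUT and MAX CUT. *FOCS*, 2023.

Chlamtac, E., Makarychev, K., and Makarychev, Y. How to play unique games using embeddings. *FOCS*, 2006.

Feige, U. and Goemans, M. Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT. *ISTCS*, 1995.

Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 42(6), 1995.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.*, 40(3), 2011.

Kenkre, S., Pandit, V., Purohit, M., and Saket, R. On the approximability of digraph ordering. arXiv:1507.00662, 2015.

Khot, S. On the power of unique 2-prover 1-round games. *STOC*, 2002.

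Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37(1), 2007.

Lewin, M., Livnat, D., and Zwick, U. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *IPCO*, 2002.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171(1), 2010.

Nakajima, T.-V. and Živný, S. Maximum And- vs. Even-SAT. *APPROX*, 2025.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

Raghavendra, P. and Steurer, D. How to round any CSP. *FOCS*, 2009.

Su, H., Gionis, A., and Rousu, J. Structured prediction of network response. *ICML*, 2014.

## Supplementary material: proof of Theorem 1

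We use the following statements.

**Unique games** (Khot, 2002; OpenAI, 2026). For every $\eta>0$ there is an $R$ such that it is **NP**-hard to distinguish bipartite unique games over $[R]$ of value at least $1-\eta$ from those of value at most $\eta$.

**Acyclic subgraphs** (Guruswami et al., 2011). Given the UGC, for every $\eta>0$ it is **NP**-hard to distinguish two kinds of weighted loop-free digraphs. In a *yes* digraph, some order has at least a $1-\eta$ fraction of the weight going forward. In a *no* digraph, every order has at most a $1/2+\eta$ fraction going forward.

**Invariance** (Mossel et al., 2010, Section 3). Fix $q\in(0,1)$ and $\zeta,\delta'>0$. Let $N_\zeta$ be the operator that resamples each of $R$ independent $q$-biased bits with probability $\zeta$. There is a $\tau>0$, independent of $R$, with the following property. Suppose $f=N_\zeta h$, where $h$ takes values in $[0,1]$, and all influences of $f$ are at most $\tau$. Write $f$ as a multilinear polynomial in the standardized bits, and evaluate it on independent standard Gaussians. Then truncating the result to $[0,1]$ changes it by at most $\delta'$ in $L_2$.

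**Gaussian stability** (Borell, 1985). Let $\Gamma_\rho(a,b)$ be the probability that two $\rho$-correlated standard normals lie below $\Phi^{-1}(a)$ and $\Phi^{-1}(b)$ respectively. Suppose $F,F':\mathbb R^R\to[0,1]$ have Gaussian means $a,b$, and $X,Y$ are $\rho$-correlated. Then $\mathbb E\,F(X)F'(Y)\le\Gamma_{|\rho|}(a,b)$. The case $\rho<0$ follows from the case $\rho>0$ by reflecting $Y$.

### A. Hiding the order

The next lemma builds a network in which either almost all $\mathtt{pp}$ edges can be ordered forward, or no order is noticeably better than a random one. A plain product with a hard digraph would allow different copies of a node to exploit different labels. We prevent this by making the copies at the two ends of an edge conditionally independent and identically distributed.

**Lemma 7** *Fix $L\ge1$, and put $\delta=(L+6)\eta+2^{-L}$. From an instance $J$ of total score $W$ and a digraph $D$, one can build in polynomial time an instance of the same mode such that:*

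- *if $D$ is a yes digraph, then $Z^*\ge\max Q_J-\delta W$;*
- *if $D$ is a no digraph, then $Z^*\le\max\bar Q_J+\delta W$.*

*Proof.* The nodes are the root and the pairs $(u,\lambda)$, where $u\ne r$ is a node of $J$ and $\lambda\in V(D)^L$. We read every $(r,\lambda)$ as the root.

Sample $L$ independent arcs $(i_k,j_k)$ of $D$ according to weight. For $\beta\in\{0,1\}^L$, let $\lambda(\beta)$ have $k$-th coordinate $i_k$ if $\beta_k=0$, and $j_k$ otherwise. Sample independent uniform strings $\beta,\beta'$.

For each edge $(u,v)$ of $J$, put $A=(u,\lambda(\beta))$ and $B=(v,\lambda(\beta'))$. Place its scores on the edge $(A,B)$, with one exception. If $u\ne r$ and $\beta>\beta'$ lexicographically, place the $\mathtt{pp}$ score on $(B,A)$ instead. The new scores are the expectations of these placements.

*Yes case.* Copy an optimal labelling of $J$ to all $\lambda$. Order the active nodes lexicographically by $\lambda$, using the good order of $D$ in each coordinate. With probability at least $1-L\eta-2^{-L}$, all sampled arcs go forward and $\beta\ne\beta'$. Every $\mathtt{pp}$ score is then placed on a forward edge.

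*No case.* For $z,z'\in\mathbb R\cup\{\bot\}$, let $\operatorname{sg}(z,z')$ be the sign of $z'-z$, or $0$ if either argument is $\bot$. Every order of $D$ has forward minus backward weight in $[-2\eta,2\eta]$, because its reverse is also an order. It follows that every $h:V(D)\to\mathbb R\cup\{\bot\}$ satisfies
$$\big|\mathbb E_{(i,j)}\operatorname{sg}(h(i),h(j))\big|\le2\eta .\tag{8}$$
To see this, sort the vertices by $h$, breaking ties at random. Place the $\bot$ vertices, in random order, either all first or all last with equal probability.

Given two maps $h,h'$, apply (8) to the map that chooses between $h(i)$ and $h'(i)$ by a fair coin at each vertex. Its expected value is the average of four terms, and (8) also bounds the two unmixed terms. Hence
$$\big|\mathbb E_{(i,j)}[\operatorname{sg}(h(i),h'(j))+\operatorname{sg}(h'(i),h(j))]\big|\le12\eta .\tag{9}$$

Now fix any response in the new instance. Give active nodes their positions in the order, and give inactive nodes the position $\bot$. The score of the response is its $\bar Q$-value plus
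$$\frac{1-\kappa}2\sum_{e\text{ non-root}}s_{\mathtt{pp}}(e)\,\operatorname{sg}(\text{position of tail},\ \text{position of head}).\tag{10}$$

Condition on the $L$ arcs. The contribution to the $\bar Q$-value is then the expectation of $\bar Q_J$ when each node $u$ takes the label of $(u,\lambda(\beta_u))$, for independent uniform $\beta_u$. This uses that $J$ has no loops. So the $\bar Q$-value is at most $\max\bar Q_J$.

To bound (10), fix a non-root edge $(u,v)$ of $J$. The event $\beta=\beta'$ has probability $2^{-L}$. Otherwise, condition on the first index $k$ at which the strings differ, on all other bits, and on all arcs except the $k$-th.

Let $h(i)$ and $h'(i)$ be the positions of $A$ and $B$ when their $k$-th coordinate is set to $i$. The cases $(\beta_k,\beta'_k)=(0,1)$ and $(1,0)$ are equally likely. They contribute $\operatorname{sg}(h(i_k),h'(j_k))$ and $\operatorname{sg}(h'(i_k),h(j_k))$ respectively. By (9), the conditional mean is at most $6\eta$. Thus (10) is at most $(6\eta+2^{-L})W$. ∎

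### B. From templates to instances

This step is the long-code reduction of Khot et al. (2007), Austrin (2010) and Raghavendra (2008), with different objectives for completeness and soundness. Brakensiek et al. (2022) make a similar use of it for promise problems.

**Lemma 8** *Assume the UGC, and fix a template and $\delta>0$. It is **NP**-hard to distinguish instances $J$ with $\max Q_J\ge c-\delta$ from those with $\max\bar Q_J\le\gamma+\delta$. The instances have the mode of the template and at most its total score.*

*Proof.* Fix a small $\zeta>0$, and take a unique game over $[R]$. A constraint $(a,b,\pi)$ is satisfied by a labelling $\ell$ if $\ell(a)=\pi(\ell(b))$. Sample a left vertex $a$ in proportion to its degree, and then two independent incident constraints $(a,b,\pi)$ and $(a,b',\pi')$. Duplicating right vertices preserves the value of the game, so we may assume $\Pr[b=b']\le\zeta$.

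The nodes of $J$ are the triples $(b,u,x)$, where $b$ is a right vertex, $u\in U$ and $x\in\{\mathtt p,\mathtt n\}^R$. All triples with $u=r$ are identified with the root.

For each template pair $e=(u,v)$, draw $(x,x')$ from $\mu_e^{\otimes R}$. Resample each coordinate of each string from its marginal, independently with probability $\zeta$. Place the scores of $e$ on the edge from $(b,u,x\circ\pi)$ to $(b',v,x'\circ\pi')$. Take expectations and delete loops. The finitely many real constants involved can be replaced by rationals with arbitrarily small total error.

*Completeness.* Suppose $\ell$ satisfies a $1-\eta$ fraction of the game. Label $(b,u,x)$ by $x_{\ell(b)}$. Except with probability $2\eta+3\zeta$, the sampled edge is not a loop and its labels are the original coordinate $\ell(a)$ of $(x,x')$. Hence $\max Q_J\ge c-(2\eta+3\zeta)W$.

*Soundness.* Fix a labelling of $J$, and let $h_{b,u}(x)$ indicate that $(b,u,x)$ is inactive. Under the $q_u$-biased measure, define
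$$f_{a,u}(x)=\mathbb E_{(b,\pi)}\,(N_\zeta h_{b,u})(x\circ\pi).$$
If $q_u\in\{0,1\}$, we regard this function as a constant. Then $\bar Q_J$ is at most the average over $a$ of the sum in (4), with $f_{a,u}$ in place of $F_u$ and inputs drawn from $\mu_e^{\otimes R}$.

Call $a$ *regular* if all influences of all $f_{a,u}$ are at most $\tau$. Expand these functions in standardized bits. Their means, and their cross-moments
$$\sum_{I\subseteq[R]}\rho_e^{|I|}\,\hat f_{a,u}(I)\hat f_{a,v}(I),$$
do not change when the bits are replaced by $\rho_e$-correlated Gaussians. For regular $a$, invariance shows that truncation to $[0,1]$ changes each of these moments by at most $2\delta'$. Choose $\delta'$, and then $\tau$, small enough. Each regular $a$ then contributes at most $\gamma+\delta/2$.

Let $\nu$ be the probability that $a$ is not regular. Label each such $a$ by a coordinate of influence above $\tau$. Influence is convex, so for at least a $\tau/2$ fraction of the constraints at $a$, the matching coordinate has influence at least $\tau/2$ in some $N_\zeta h_{b,u}$.

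Each of these functions has total influence at most $1/\zeta$. So each $b$ has at most $2|U|/(\zeta\tau)$ such coordinates. Labelling $b$ by a random one of them shows that the game has value at least $\nu\zeta\tau^2/(4|U|)$. If the value is at most a sufficiently small $\eta$, then $\nu W\le\delta/2$, and so $\bar Q_J\le\gamma+\delta$. ∎

Choose a template with $\gamma/c<\alpha+\epsilon$. Apply Lemma 8 and the acyclic-subgraph reduction to the same SAT formula, and combine the outputs by Lemma 7. Take $L$ large and then $\eta$ small. Satisfiable formulas give $Z^*\ge c-2\delta$, and unsatisfiable ones give $Z^*\le\gamma+2\delta$, where $\delta>0$ is arbitrary. This proves the first assertion of Theorem 1.

### C. Two templates

Let $\kappa=0$.

**Activation mode.** Take one non-root type $u$ with $q_u=0$, and the pair $(u,u)$ with $s_{\mathtt{pp}}=1$. Then $c=1$ and $\gamma=1/2$, so $\alpha\le1/2$.

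**Negative-feed mode.** Put $\rho_0=\sin0.045$ and $q=\rho_0^2/(1+\rho_0^2)$, so that $q(1-q)>0.002$. Take types $u,v$ with $q_u=q$ and $q_v=1/2$, and the following four pairs. In each row, the marginals and the correlation determine a valid distribution $\mu_e$.

| Pair | Nonzero score | Correlation | Mass of the scored cell |
|---|---|---|---|
| $(v,u)$ | $s_{\mathtt{nn}}=1$ | $\rho_0$ | $q$ |
| $(v,u)$ | $s_{\mathtt{pn}}=1$ | $-\rho_0$ | $q$ |
| $(u,u)$ | $s_{\mathtt{pn}}=1/8$ | $0$ | $q(1-q)$ |
| $(u,u)$ | $s_{\mathtt{pp}}=2$ | $\cos0.3$ | $1-q-q(1-q)(1-\cos0.3)$ |

Since $2(1-\cos0.3)\le0.09$, we have
$$c\ge2+q(1-q)(0.125-0.09)>2.00007 .$$

Let $F_u,F_v$ have means $a,b$. By Gaussian stability, the sum in (4) is at most
$$\Gamma_{\rho_0}(a,b)+\Gamma_{\rho_0}(a,1-b)+\tfrac18a(1-a)+\Gamma_{\cos0.3}(1-a,1-a).$$
This equals $1$ if $a\in\{0,1\}$. Otherwise write $a=\Phi(t)$.

The function $\Gamma_{\rho_0}(a,\cdot)$ is concave, since its derivative $\Phi\big((t-\rho_0\Phi^{-1}(b))/\sqrt{1-\rho_0^2}\big)$ decreases in $b$. So the first two terms sum to at most $2\Gamma_{\rho_0}(a,1/2)$. By (1), we have $a(1-a)=H_t(\pi/4)$, and the whole expression is at most
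$$1+H_t(0.045)+\tfrac18H_t(\pi/4)-H_t(0.15).\tag{11}$$

Suppose $|t|\le5$. The integrand of $H_t$ lies between $e^{-t^2/2}(1-12.5\tan^2\psi)$ and $e^{-t^2/2}$. Moreover,
$$\int_0^{0.15}(1-12.5\tan^2\psi)\,d\psi=0.15-12.5(\tan0.15-0.15)>0.135 .$$
Hence $H_t(0.045)\le\frac13H_t(0.15)$. Concavity gives $\frac18H_t(\pi/4)\le\frac{\pi}{4.8}H_t(0.15)\le\frac23H_t(0.15)$. So (11) is at most $1$.

If $|t|>5$, then (11) is at most $1+a(1-a)/8\le1+\Phi(-5)/8<1+10^{-7}$.

Therefore $\alpha\le(1+10^{-7})/2.00007<0.49999$, which completes the proof of Theorem 1. ∎
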